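# Sub-Gaussian Stochastic Reweighted Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic reweighted gradient descent (SRG) uses importance sampling to replace the gradient variance in the rate of SGD by $\sigma_*^2$, where $\sigma_*$ is the mean gradient norm at the minimizer. This guarantee holds only in expectation. We determine, up to universal constants, what importance sampling can achieve for every moment of the error. We propose Spectral SRG, which uses one gradient per iteration and $O(n+d)$ memory. After a linearly convergent phase, its squared error at iteration $k$ is $O\big((\sigma_*^2+\omega_*^2\log(1/\delta))/(\mu^2k)\big)$ with probability $1-\delta$. Here $\omega_*$ is the largest mean absolute value of the gradients along a single direction, and $\omega_*^2$ can be smaller than $\sigma_*^2$ by a factor of order $d$. The underlying moment bounds are optimal among all adaptive importance samplers, for every configuration of gradients at the minimizer. SRG does not attain them, and neither does sampling in proportion to the exact gradient norms.

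## 1. Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^d}\ F(x):=\frac1n\sum_{i=1}^n f_i(x)$$

under the following conditions.

**Assumption 1.** $F$ is $\mu$-strongly convex, with minimizer $x^*$.

**Assumption 2.** Each $f_i$ is convex and differentiable.

**Assumption 3.** Each $\nabla f_i$ is $L_i$-Lipschitz.

We write $\bar L=\frac1n\sum_iL_i$ and $\kappa=\bar L/\mu\ge1$. If only a common bound $L$ is known, one can take $L_i=L$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. For a real random variable $X$ we write $[X]_q=(\mathbb E|X|^q)^{1/q}$.

SGD with importance sampling draws $i_k$ from a distribution $p_k$ on $[n]$ and sets

$$x_{k+1}=x_k-\frac{\alpha_k}{np_k^{i_k}}\nabla f_{i_k}(x_k).\tag{1}$$

Such methods do not converge linearly in general, unlike SVRG (Johnson & Zhang, 2013) and SAGA (Defazio et al., 2014). In exchange, they need neither extra gradient evaluations nor a table of vectors. Their accuracy depends on the vectors $g_i:=\nabla f_i(x^*)/n$, which sum to zero. Define

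$$\sigma_*:=\sum_{i=1}^n\|g_i\|,\qquad \omega_*:=\max_{\|u\|=1}\sum_{i=1}^n|\langle g_i,u\rangle|,\qquad H_q:=\sigma_*^2+q\,\omega_*^2 .$$

We always have $\omega_*\le\sigma_*$, and Section 5 gives an example with $\sigma_*^2\ge d\,\omega_*^2/2$.

Fixed sampling distributions were studied by Needell et al. (2014), Zhao & Zhang (2015) and Gower et al. (2019). Adaptive ones were studied through regret bounds by Borsos et al. (2018) and El Hanchi & Stephens (2020). Our starting point is the main theorem of El Hanchi & Stephens (2021). Their method, SRG, samples according to a table of past gradient norms, with a floor $\varepsilon\le1/(2n)$ on the probabilities. For a step size $\alpha\le n\varepsilon/(20L)$, they exhibit a Lyapunov function $\Phi_k\ge\|x_k-x^*\|^2$ such that

$$\mathbb E\Phi_{k+1}\le(1-\alpha\zeta)\,\mathbb E\Phi_k+2(1+2n\varepsilon)\alpha^2\sigma_*^2,\qquad\zeta=\min\{L/n,\mu\}.\tag{2}$$

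El Hanchi et al. (2022) later combined this variance reduction with the improved conditioning of smoothness-based sampling.

These results bound the mean error. For a single run, Markov's inequality turns them into a noise term $\sigma_*^2/\delta$ at confidence $1-\delta$. Existing concentration results for SGD leave a gap even if a good distribution is supplied in advance. Those based on the norm of the noise, such as Harvey et al. (2019), give at best $\sigma_*^2\log(1/\delta)$. For clipped SGD with noise covariance at most $\Sigma$, Das et al. (2024) obtain $\operatorname{tr}\Sigma+\sqrt{\operatorname{tr}\Sigma\,\|\Sigma\|}\log(\log k/\delta)$, even under heavy tails. For every sampling distribution, this is at least $\sigma_*^2+\sigma_*\omega_*\log(1/\delta)$.

Two questions follow. *How small can importance sampling make the higher moments of the error? Can the best bound be reached at the cost of SRG?*

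**Contributions.** We answer both questions.

- We introduce Spectral SRG, a method of the form (1). It uses one gradient and $O(d)$ amortized operations per iteration, and $O(n+d)$ memory.
- We prove a counterpart of (2) for every moment $q\ge1$, with noise term $H_q$. For $q=1$ it recovers the rate given by (2), up to constants. For $q\approx\log(1/\delta)$ it gives the noise term $\sigma_*^2+\omega_*^2\log(1/\delta)$.
- We deduce the almost sure rate $\omega_*^2\log\log k/(\mu^2k)$, in which $\sigma_*$ does not appear.
- We show that no adaptive sampler improves on $H_q$, even if it knows the problem. We also show that SRG can be worse by a factor of order $\sqrt q$, so a change of algorithm is necessary.

## 2. Algorithm

At the minimizer, the gradient estimator in (1) with distribution $p$ has covariance

$$\Sigma(p):=\sum_{i=1}^n\frac{g_ig_i^\top}{p^i}.$$

SRG aims to minimize its trace. As in sub-Gaussian mean estimation (Lugosi & Mendelson, 2019), the quantity that governs the $q$-th moment is instead

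$$V_q(p):=\operatorname{tr}\Sigma(p)+q\|\Sigma(p)\|.$$

The Cauchy–Schwarz inequality gives $\operatorname{tr}\Sigma(p)\ge\sigma_*^2$ and $\|\Sigma(p)\|\ge\omega_*^2$. Conversely, the Pietsch factorization theorem provides a distribution with $\|\Sigma(p)\|\le\frac\pi2\omega_*^2$. Tropp (2009) computes such a distribution by eigenvalue minimization when the matrix $(g_1,\dots,g_n)$ is given. In our setting this matrix is unknown and too large to store. We see only the gradients that SGD happens to evaluate, at points other than $x^*$.

We therefore work in epochs. During an epoch the distribution is frozen, and the observed gradients are used to build the next one.

> **Algorithm 1: Spectral SRG**
>
> **Parameters:** nondecreasing positive integers $(T_j)_{j\ge0}$ and $(m_j)_{j\ge0}$.
>
> **Initialization:** $x_0\in\mathbb R^d$, $k_0=0$, and $p_0^i=\frac1{2n}+\frac{L_i}{2n\bar L}$.
>
> For $j=0,1,2,\dots$:
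> 1. Set $B_j=64nm_j$, $N_j=T_j(m_j+2)B_j$, $\alpha_j=3/(\mu N_j)$ and $k_{j+1}=k_j+N_j$.
> 2. For $k=k_j,\dots,k_{j+1}-1$, perform the update (1) with distribution $p_j$ and step size $\alpha_j$, and pass $(i_k,\nabla f_{i_k}(x_k)/n)$ to Algorithm 2.
> 3. Let $p_{j+1}$ be the output of Algorithm 2.

Fix an epoch and drop the index $j$. Its $N$ iterations are split into $T$ consecutive *rounds*. Round $t$ consists of $m+2$ *blocks* of $B$ iterations, numbered $s=0,\dots,m+1$.

Index $i$ has the quota $b^i=\lceil Bp^i/2\rceil$. In block $(t,s)$, let $h_1^i,\dots,h^i_{b^i}$ be the first $b^i$ vectors received with index $i$, completed by zero vectors if fewer arrive. Put

$$G^i_{t,s}:=\frac1{b^i}\sum_{l=1}^{b^i}h^i_l(h^i_l)^\top .$$

This matrix stands in for $g_ig_i^\top$ and is never formed. For a nonnegative vector $a\in\mathbb R^n$, let $\mathsf n(a)=a/\sum_ia^i$, with $\mathsf n(0)$ uniform.

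> **Algorithm 2: Reweight**
>
> Set $w_1=0\in\mathbb R^n$. For $t=1,\dots,T$:
> 1. (Block $0$.) Set $a_t^i=(\operatorname{tr}G^i_{t,0})^{1/2}$ and $v_t=\frac13\big(p+\mathsf n(a_t)+\mathsf n(w_t+a_t)\big)$.
> 2. (Blocks $1,\dots,m$.) Draw a fresh $z\sim\mathcal N(0,I_d)$. For $s=1,\dots,m$, replace $z$ by $\sum_iG^i_{t,s}z/v_t^i$. Set $u_t=z/\|z\|$, or a fixed unit vector if $z=0$.
> 3. (Block $m+1$.) Set $w^i_{t+1}=\big((w_t^i)^2+u_t^\top G^i_{t,m+1}u_t\big)^{1/2}$.
>
> **Output:** $p^+=\frac12p_0+\frac1{2T}\sum_{t=1}^Tv_t$.

The vector $a_t$ plays the role of the SRG table. Step 2 looks for a direction in which the candidate $v_t$ has large variance. Step 3 raises the weight of the components responsible for that variance.

Several ingredients are borrowed. The distribution $p_0$ is the partially biased sampling of Needell et al. (2014). The square-root weights come from Borsos et al. (2018), and we analyze them by a telescoping argument familiar from AdaGrad (Duchi et al., 2011). Step 2 is a noisy power method (Hardt & Price, 2014). Playing an online learner against an approximate eigenvector is a standard approach to semidefinite programs (Arora et al., 2005). We show that about $q\log q$ rounds of this game suffice for the $q$-th moment, in any dimension, and that the rounds can be played on the gradients of a running SGD.

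## 3. Implementation

Each block computes one of three objects: the $n$ numbers $\operatorname{tr}G^i$, the vector $\sum_iG^iz/v_t^i$, or the $n$ numbers $u_t^\top G^iu_t$. We keep a counter for each index. When a pair $(i,h)$ arrives and the quota of $i$ is not yet filled, we add

$$\frac{\|h\|^2}{b^i},\qquad\frac{\langle h,z\rangle\,h}{b^iv_t^i},\qquad\text{or}\qquad\frac{\langle h,u_t\rangle^2}{b^i}$$

to the corresponding accumulator. This takes $O(d)$ operations.

The remaining work is $O(n+d)$ per block, and a block has at least $64n$ iterations. Since $p$ is fixed during an epoch, an alias table (Vose, 1991) produces each index in $O(1)$ time after $O(n)$ preprocessing. The method stores a constant number of vectors in $\mathbb R^n$ and $\mathbb R^d$.

## 4. Convergence analysis

Assumptions 1–3 hold throughout. The letter $C$ denotes a universal constant that may change from line to line.

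In Sections 4.1 and 4.2 we fix one epoch, condition on everything before it, and number its iterates $x_0,\dots,x_N$. Its distribution satisfies $p\ge p_0/2$, so

$$p^i\ge\frac1{4n},\qquad\frac{L_i}{np^i}\le4\bar L.\tag{3}$$

We measure the error of block $(t,s)$ by $(\epsilon^i_{t,s})^2:=\frac1{b^i}\sum_l\|h_l^i-g_i\|^2$, and set

$$(\epsilon_t^i)^2:=\sum_{s=0}^{m+1}(\epsilon^i_{t,s})^2,\qquad D_t:=\sum_{i=1}^n\frac{(\epsilon_t^i)^2}{p^i},\qquad D:=\sum_{t=1}^TD_t .$$

### 4.1. Bounding the suboptimality of the candidates

The first result holds on every sample path.

**Proposition 1.** *For every $t$ we have $\operatorname{tr}\Sigma(v_t)\le12\sigma_*^2+18D_t$. Moreover,*

$$\sum_{t=1}^Tu_t^\top\Sigma(v_t)u_t\le29\,T\omega_*^2+18\,\sigma_*^2+78\,D.$$

*Proof.* Let $\tau_t^i=(u_t^\top G^i_{t,m+1}u_t)^{1/2}$. The triangle inequality for root mean squares gives

$$\big|a_t^i-\|g_i\|\big|\le\epsilon_t^i,\qquad\big|\tau_t^i-|\langle g_i,u_t\rangle|\big|\le\epsilon_t^i.\tag{4}$$

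Put $A_t=\sum_ia_t^i$ and $Z_t=\sum_iw_t^i$. By Cauchy–Schwarz, $\sum_i\epsilon_t^i\le\sqrt{D_t}$, so $A_t\le\sigma_*+\sqrt{D_t}$. Since $v_t\ge\mathsf n(a_t)/3$ and $v_t\ge p/3$,

$$\operatorname{tr}\Sigma(v_t)\le\sum_i\frac{2(a_t^i)^2+2(\epsilon_t^i)^2}{v_t^i}\le6A_t^2+6D_t\le12\sigma_*^2+18D_t .$$

Next let $y_t^i=\min\{\tau_t^i,a_t^i\}$. Because $|\langle g_i,u_t\rangle|\le\|g_i\|$, the two inequalities in (4) give $|\langle g_i,u_t\rangle|\le y_t^i+\epsilon_t^i$. With the convention $0/0=0$,

$$w^i_{t+1}-w_t^i\ge\sqrt{(w_t^i)^2+(y_t^i)^2}-w_t^i\ge\frac{(y_t^i)^2}{2(w_t^i+a_t^i)} .$$

Using $v_t\ge\mathsf n(w_t+a_t)/3$, we obtain

$$u_t^\top\Sigma(v_t)u_t\le6(Z_t+A_t)\sum_i\frac{(y_t^i)^2}{w_t^i+a_t^i}+6D_t\le12(Z_t+A_t)(Z_{t+1}-Z_t)+6D_t .$$

Let $A=\sigma_*+\sqrt D$, so that $A\ge A_t$. As $Z_t$ is nondecreasing, the first term on the right is at most $6(Z_{t+1}+A)^2-6(Z_t+A)^2$. The sum over $t$ is therefore at most $6(Z_{T+1}+A)^2+6D$.

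Finally, (4), Minkowski's inequality, the little Grothendieck inequality (Lemma 5) and Cauchy–Schwarz give

$$Z_{T+1}\le\sum_i\Big(\sum_t\langle g_i,u_t\rangle^2\Big)^{1/2}+\sum_i\Big(\sum_t(\epsilon_t^i)^2\Big)^{1/2}\le\sqrt{\pi T/2}\;\omega_*+\sqrt D .$$

Hence the sum is at most $18\big(\frac\pi2T\omega_*^2+\sigma_*^2+4D\big)+6D$. ∎

### 4.2. Useful lemmas

The four lemmas below are proved in Appendix B. The first says that the power method tolerates the block errors, with no dependence on $d$.

**Lemma 1.** *Condition on all indices of the epoch and on the Gaussian vectors of the rounds before $t$. With probability at least $1/2$,*

$$\|\Sigma(v_t)\|\le4\,u_t^\top\Sigma(v_t)u_t+800\cdot4^{-m}\operatorname{tr}\Sigma(v_t)+7500\,mD_t.\tag{5}$$

Together with Proposition 1, it controls the next distribution.

**Lemma 2.** *Let $1\le q\le\min\{T,2^m\}$. We always have $V_q(p^+)\le6V_q(p)$. With probability at least $1-e^{-T/8}$,*

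$$V_q(p^+)\le CH_q+C\,\frac{qm}{T}\,D.$$

The other two lemmas concern the iterates. Define

$$r_k=\|x_k-x^*\|,\qquad R=\max_{0\le k\le N}r_k^2,\qquad W=\frac{V_q(p)}{\mu^2N},$$

$$\eta_k=\frac{\nabla f_{i_k}(x_k)-\nabla f_{i_k}(x^*)}{np^{i_k}},\qquad c_k=\langle\eta_k,x_k-x^*\rangle .$$

**Lemma 3.** *If $q\ge1$ and $N\ge24q(n+\kappa)$, then*

$$[R]_q+\Big[\alpha\sum_{k<N}c_k\Big]_q\le C(r_0^2+W),\qquad[r_N^2]_q\le\Big(e^{-3}+C\sqrt{q\kappa/N}\Big)r_0^2+CW.$$

**Lemma 4.** *Under the conditions of Lemma 3,*

$$\frac1{\mu^2N}\cdot\frac{qm}T\,[D]_q\le C\Big(\frac{qm^2\kappa}N+\frac q{2^m}+\frac{qm}T\Big)(r_0^2+W).$$

### 4.3. Main results

A good distribution keeps the iterates close to $x^*$, and such iterates produce a good distribution. Our Lyapunov function tracks both:

$$\Psi_{j,q}:=\|x_{k_j}-x^*\|^2+C_0\,\frac{V_q(p_j)}{\mu^2N_j}.$$

Let $R_j=\max_{k_j\le k\le k_{j+1}}\|x_k-x^*\|^2$. We write $[\,\cdot\,]_{q|j}$ for the $L^q$ norm conditional on everything before epoch $j$. The proofs for this subsection are in Appendix B.

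**Theorem 1.** *There are universal constants $C_0,C,K\ge2$ with the following property. Suppose that Assumptions 1–3 hold, and run Algorithm 1. Let $q\ge1$, and let $j$ be an epoch such that*

$$2^{m_j}\ge Kq,\qquad T_j\ge Kq\,(m_j+\kappa/n).\tag{6}$$

*Then*

$$[\Psi_{j+1,q}]_{q|j}\le\frac14\Psi_{j,q}+\frac{C\alpha_j}\mu\big(\sigma_*^2+q\,\omega_*^2\big),\qquad[R_j]_{q|j}\le C\,\Psi_{j,q}.$$

The smallest parameters allowed by (6) are $m(q)=\lceil\log_2(Kq)\rceil$ and $T(q)=\lceil Kq(m(q)+\kappa/n)\rceil$. They give epochs of length

$$N(q)=O\big(qn\log^3(2q)+q\kappa\log^2(2q)\big).$$

Set $\Delta_0=\|x_0-x^*\|^2+\sigma_*^2/\mu^2$. We first consider a constant step size.

**Corollary 1.** *Let $q\ge1$, $m_j=m(q)$ and $T_j=T\ge T(q)$, and let $\alpha$ be the resulting step size. For every $k$,*

$$\big[\|x_k-x^*\|^2\big]_q\le C\,e^{-\alpha\mu k/3}\Delta_0+\frac{C\alpha}\mu\big(\sigma_*^2+q\,\omega_*^2\big).$$

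To compare with (2), note that it allows a contraction rate $\rho=\alpha\zeta$ up to order $1/(n+L/\mu)$, with a limiting bound of order $\rho\sigma_*^2/\zeta^2$. For $q=1$, Corollary 1 allows $\rho$ up to order $1/(n+\bar L/\mu)$, with a limiting bound of order $\rho\sigma_*^2/\mu^2$. The case $q=1$ thus contains the rate of SRG up to constants. The main new content is the dependence on $q$.

For decreasing step sizes we double the epochs, as in Hazan & Kale (2014).

**Corollary 2.** *Let $q\ge1$ and fix a budget $k\ge2N(q)$. Put $J=\lfloor k/(2N(q))\rfloor$ and $I=\lfloor\log_2(k/(2N(q)))\rfloor$. With $m_j=m(q)$, run $J$ epochs with $T_j=T(q)$, followed by $I$ epochs with $T_{J+l}=2^lT(q)$ for $0\le l<I$. This uses at most $k$ gradients, and the last iterate $\hat x$ satisfies*

$$\big[\|\hat x-x^*\|^2\big]_q\le C\,2^{-k/N(q)}\Delta_0+C\,\frac{\sigma_*^2+q\,\omega_*^2}{\mu^2k}.$$

*In particular, if $\delta\in(0,1)$ and $q=\log(e/\delta)$, then with probability at least $1-\delta$,*

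$$\|\hat x-x^*\|^2\le C\,2^{-k/N(q)}\Delta_0+C\,\frac{\sigma_*^2+\omega_*^2\log(1/\delta)}{\mu^2k}.$$

A single explicit schedule handles all moments asymptotically, without knowledge of $q$, $K$ or the budget.

**Corollary 3.** *Take $T_j=2^j$ and $m_j=j+1$. For every $q\ge1$,*

$$\limsup_{k\to\infty}\ k\,\big[\|x_k-x^*\|^2\big]_q\le\frac{CH_q}{\mu^2}.$$

*Moreover, almost surely,*

$$\limsup_{k\to\infty}\frac{k\,\|x_k-x^*\|^2}{\log\log k}\le\frac{C\omega_*^2}{\mu^2}.$$

## 5. Lower bounds

By a *sampler* we mean any method of the form (1) with deterministic step sizes $0\le\alpha_k\le1/(4\mu)$, such that $p_k^i>0$ whenever $\nabla f_i(x_k)\ne0$. The distribution $p_k$ may depend on the past, on auxiliary randomness, and on complete knowledge of the $f_i$. Algorithm 1 is a sampler, and so is SRG under the conditions of (2).

**Theorem 2.** *Let $\mu>0$.*

*(i) Let $g_1,\dots,g_n\in\mathbb R^d$ be any vectors with sum zero, and let $f_i(x)=\frac\mu2\|x\|^2+n\langle g_i,x\rangle$. There is a starting point with $\|x_0-x^*\|=\sigma_*/\mu$ such that every sampler satisfies, for all integers $q\ge1$ and $k\ge0$,*

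$$\big[\|x_k-x^*\|^2\big]_q\ge\frac{H_q}{140\,\mu^2(k+4q^3)}.$$

*(ii) Let $s\ge1$ be an integer, $q=s^2$, and $n=4s(s+1)$. On $\mathbb R^{s^2+1}$, with standard basis $e_0,\dots,e_{s^2}$, take the following components:*

- *$s$ copies of each of the two functions $\pm\langle e_0,x\rangle$;*
- *one copy of each function $\pm\langle e_l,x\rangle$, for $1\le l\le s^2$;*
- *$n/2$ copies of $\mu\|x\|^2$.*

*Let $x_0=e_0/\mu$. If a sampler gives all linear components the same probability at each iteration, then for all $k\ge0$,*

$$\big[\|x_k-x^*\|^2\big]_q\ge\sqrt q\cdot\frac{H_q}{112\,\mu^2(k+4q^3)}.$$

Part (i) matches the moment bound of Corollary 3, up to a universal constant, for every choice of the gradients at the minimizer.

In part (ii), $\sigma_*^2=1/4$ and $\omega_*^2=1/(2(s+1)^2)$, and the loss $\sqrt q$ is of order $\sqrt d$. Every linear component has gradient norm one everywhere. The hypothesis therefore covers uniform SGD and the ideal rule $p_k^i\propto\|\nabla f_i(x_k)\|$. It also covers SRG with its table initialized at $x_0$. Indeed, the objective that SRG minimizes is symmetric and strictly convex in the probabilities of the linear components.

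These results have three limitations. The universal constants in Theorem 1 are large, and we make no claim about practical performance. The lower bounds concern moments, not individual quantiles. We also do not know whether the logarithms in $N(q)$ are needed.

# Supplementary material

## A. Standard results

Besides the Chernoff and Azuma–Hoeffding bounds, we quote three facts.

**Cocoercivity** (Nesterov, 2004, Theorem 2.1.5). Under Assumptions 2 and 3,

$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L_i\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle .$$

**Rosenthal–Burkholder inequality** (Pinelis, 1994, Theorem 4.1, where the real case is credited to Hitczenko). Let $X_0,\dots,X_{N-1}$ be real martingale differences, and let $\mathbb E_k$ denote expectation given the history before $X_k$. For $q\ge2$,

$$\Big[\max_{l\le N}\Big|\sum_{k<l}X_k\Big|\Big]_q\le C\sqrt q\,\Big[\Big(\sum_k\mathbb E_kX_k^2\Big)^{1/2}\Big]_q+Cq\,\big[\max_k|X_k|\big]_q .\tag{7}$$

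**Negative association** (Joag-Dev & Proschan, 1983). If $(U_1,\dots,U_n)$ is multinomial and the functions $\phi_i$ are nonnegative and nonincreasing, then $\mathbb E\prod_i\phi_i(U_i)\le\prod_i\mathbb E\phi_i(U_i)$.

The next two lemmas are also classical, and we include their short proofs.

**Lemma 5** (little Grothendieck inequality). *For any unit vectors $u_1,\dots,u_T$,*

$$\sum_i\Big(\sum_t\langle g_i,u_t\rangle^2\Big)^{1/2}\le\sqrt{\pi T/2}\;\omega_* .$$

*Proof.* Let $U=\sum_t\gamma_tu_t$ with independent standard Gaussians $\gamma_t$. The left side equals $\sqrt{\pi/2}\,\mathbb E\sum_i|\langle g_i,U\rangle|$. This is at most $\sqrt{\pi/2}\,\omega_*\mathbb E\|U\|$, and $\mathbb E\|U\|^2=T$. ∎

**Lemma 6.** *Let $b>0$, and let finitely many variables $X_l\in[0,b]$ satisfy $\mathbb E\prod_le^{X_l/b}\le\prod_l\mathbb Ee^{X_l/b}$. Then $S=\sum_lX_l$ satisfies $[S]_q\le2\,\mathbb ES+qb$ for all $q\ge1$.*

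*Proof.* Since $e^x\le1+2x$ on $[0,1]$, the variable $Y=(S-2\mathbb ES)/b$ satisfies $\mathbb Ee^Y\le1$. Now use $\max\{Y,0\}^q\le q^qe^Y$. ∎

The conclusion is trivially true when $b=0$.

## B. Deferred proofs

### B.1. Proof of Lemma 1

The indices of the epoch are drawn from $p$, independently of the Gaussian vectors of that epoch. After the conditioning, $v_t$ and all matrices $G^i_{t,s}$ are fixed. The initial vector $z$ of round $t$ is still standard Gaussian.

Let $\lambda=\|\Sigma(v_t)\|$. We may assume that $\lambda>800\cdot4^{-m}\operatorname{tr}\Sigma(v_t)$ and $\lambda>7500\,mD_t$, since otherwise (5) holds surely. Put

$$M=\frac{\Sigma(v_t)}\lambda,\qquad M_s=\frac1\lambda\sum_i\frac{G^i_{t,s}}{v_t^i},\qquad P=M_m\cdots M_1 .$$

Then $u_t=Pz/\|Pz\|$ whenever $Pz\ne0$.

*The product $P$ is close to $M^m$.* Let $Q_s$ be the matrix with rows $(h_l^i)^\top/\sqrt{\lambda b^iv_t^i}$, indexed by the pairs $(i,l)$ of block $(t,s)$. Let $Q$ be the same matrix with $g_i$ in place of $h^i_l$. Then $M_s=Q_s^\top Q_s$, $M=Q^\top Q$ and $\|Q\|=1$.

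Write $\gamma_s=\|Q_s-Q\|_F$ for the Frobenius distance, so that $\|M_s-M\|_F\le2\gamma_s+\gamma_s^2$. Since $v_t\ge p/3$, we have $\sum_{s=1}^m\gamma_s^2\le3D_t/\lambda$. Hence $\sum_s\gamma_s\le\sqrt{3mD_t/\lambda}\le1/50$. Expanding the product gives

$$\|P-M^m\|_F\le\prod_{s=1}^m(1+\gamma_s)^2-1\le e^{1/25}-1\le\frac1{20}.$$

*The output has a large Rayleigh quotient.* Let $\Pi$ project onto the eigenspaces of $M$ with eigenvalue at least $1/2$. Then

$$\|(I-\Pi)M^m\|_F^2\le2^{-(2m-1)}\operatorname{tr}M\le\frac1{400},$$

so $\|(I-\Pi)P\|_F\le1/10$. By Markov's inequality, $\mathbb P(\|(I-\Pi)Pz\|>1/4)\le0.16$.

Let $\bar u$ be a top unit eigenvector of $M$. The variable $\langle\bar u,Pz\rangle$ is centered Gaussian with standard deviation $\|P^\top\bar u\|\ge0.95$. Bounding its density gives $\mathbb P(|\langle\bar u,Pz\rangle|<1/4)\le0.22$.

With probability at least $0.62$ we therefore have $\|\Pi Pz\|\ge1/4\ge\|(I-\Pi)Pz\|$. On this event $\|\Pi u_t\|^2\ge1/2$, and so $u_t^\top Mu_t\ge1/4$. This implies (5). ∎

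### B.2. Proof of Lemma 2

The first claim follows from $p^+\ge p/6$.

For any nonempty $S\subseteq[T]$ we have $p^+\ge\frac1{2T}\sum_{t\in S}v_t$. The inequality between harmonic and arithmetic means, applied to each coordinate, gives

$$\Sigma(p^+)\preceq\frac{2T}{|S|^2}\sum_{t\in S}\Sigma(v_t).\tag{8}$$

With $S=[T]$, Proposition 1 yields $\operatorname{tr}\Sigma(p^+)\le24\sigma_*^2+36D/T$.

Now let $S$ be the set of rounds in which (5) holds. By Lemma 1 and the Azuma–Hoeffding inequality, $|S|\ge T/4$ with probability at least $1-e^{-T/8}$. On this event, (8), (5) and Proposition 1 give

$$\|\Sigma(p^+)\|\le\frac{32}T\sum_{t\in S}\|\Sigma(v_t)\|\le C\Big(\omega_*^2+\frac{\sigma_*^2}T+\frac{\sigma_*^2}{4^m}+\frac{mD}T\Big).$$

Multiply by $q\le\min\{T,2^m\}$ and add the bound on the trace. ∎

### B.3. Proof of Lemma 3

The proof uses only $N\ge24\kappa$ and $N\ge q(n+\kappa)$. Both remain true when $q$ is replaced by $\max\{q,2\}$, and this replacement at most doubles $q$ and $W$. We may thus assume $q\ge2$.

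*One step.* Let $\xi_k=g_{i_k}/p^{i_k}$ and $X_k=\langle\xi_k,x_k-x^*\rangle$, so that $x_{k+1}=x_k-\alpha(\eta_k+\xi_k)$. Cocoercivity, (3) and strong convexity give

$$\|\eta_k\|^2\le4\bar Lc_k,\qquad0\le c_k\le4\bar Lr_k^2,\qquad\mathbb E_kc_k=\langle\nabla F(x_k),x_k-x^*\rangle\ge\mu r_k^2.\tag{9}$$

Since $8\alpha\bar L=24\kappa/N\le1$, expanding the square yields

$$r_{k+1}^2\le r_k^2-\alpha c_k-2\alpha X_k+2\alpha^2\|\xi_k\|^2.\tag{10}$$

*The noise at the minimizer.* Let $\lambda=\|\Sigma(p)\|$. The vectors $\xi_k$ are independent and centered, with covariance $\Sigma(p)$. Because $\|g_i\|^2/p^i\le\lambda$, they satisfy $\|\xi_k\|^2\le4n\lambda$. Hence $\mathbb E_kX_k^2\le\lambda r_k^2$ and $X_k^2\le4n\lambda r_k^2$.

Note that $\alpha^2NV_q(p)=9W$ and $qn\le N$. For deterministic weights $\theta_k\in[0,1]$, inequality (7) gives

$$\alpha\Big[\max_{l\le N}\Big|\sum_{k<l}\theta_kX_k\Big|\Big]_q\le C\alpha\big(\sqrt{qN\lambda}+q\sqrt{n\lambda}\big)[R]_q^{1/2}\le C\sqrt{W[R]_q}.\tag{11}$$

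Lemma 6 gives

$$\alpha^2\Big[\sum_{k<N}\|\xi_k\|^2\Big]_q\le\alpha^2\big(2N\operatorname{tr}\Sigma(p)+4qn\lambda\big)\le CW.\tag{12}$$

*First claim.* Summing (10) shows that both $R$ and $\alpha\sum_{k<N}c_k$ are at most

$$r_0^2+2\alpha\max_{l\le N}\Big|\sum_{k<l}X_k\Big|+2\alpha^2\sum_{k<N}\|\xi_k\|^2 .$$

By (11), (12) and Young's inequality, this variable has $L^q$ norm at most $r_0^2+\frac12[R]_q+CW$. The norm $[R]_q$ is finite because $R$ takes finitely many values. Rearranging proves the first claim.

*Second claim.* Let $c_k'=\mu r_k^2\,c_k/\mathbb E_kc_k$, with $c_k'=0$ if $r_k=0$. By (9), $0\le c'_k\le c_k$ and $\mathbb E_kc_k'=\mu r_k^2$. The martingale differences $X_k'=c_k'-\mu r_k^2$ satisfy $|X_k'|\le4\bar Lr_k^2$ and $\mathbb E_k(X_k')^2\le4\bar L\mu r_k^4$.

Replace $c_k$ by $c_k'$ in (10) and unroll. With $\theta_k=(1-\alpha\mu)^{N-1-k}$ and $\alpha\mu N=3$, we get

$$r_N^2\le e^{-3}r_0^2-\alpha\sum_k\theta_kX_k'-2\alpha\sum_k\theta_kX_k+2\alpha^2\sum_k\|\xi_k\|^2 .$$

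By (7), the second term has $L^q$ norm at most

$$C\alpha\big(\sqrt{qN\bar L\mu}+q\bar L\big)[R]_q\le C\sqrt{q\kappa/N}\,(r_0^2+W).$$

By (11), (12) and the first claim, the last two terms have norm at most $Cr_0\sqrt W+CW$.

It remains to remove the mixed term $r_0\sqrt W$, for which we spend part of the contraction. Inequality (10) holds with $\frac32\alpha c_k$ in place of $\alpha c_k$ if $2\alpha^2\|\eta_k\|^2\le\frac12\alpha c_k$, and this is true when $N\ge48\kappa$. In that case we repeat the unrolling with $\theta_k=(1-\frac32\alpha\mu)^{N-1-k}$ and obtain

$$[r_N^2]_q\le\Big(e^{-9/2}+C\sqrt{q\kappa/N}\Big)r_0^2+Cr_0\sqrt W+CW .$$

Young's inequality gives $Cr_0\sqrt W\le(e^{-3}-e^{-9/2})r_0^2+C'W$, which proves the second claim. If instead $N<48\kappa$, then $\sqrt{q\kappa/N}\ge1/7$, and the second claim follows from the first. ∎

### B.4. Proof of Lemma 4

We split $D$ into the contributions of observed vectors and of padding.

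Suppose that the vector $h$ received at iteration $k$ fills a place in the quota of $i=i_k$. Then $h-g_i=p^i\eta_k$. By (9), it contributes

$$\frac{\|h-g_i\|^2}{b^ip^i}\le\frac2B\|\eta_k\|^2\le\frac{8\bar L}Bc_k .$$

Padding occurs for index $i$ in a block exactly when $i$ is drawn fewer than $Bp^i/2$ times. It then contributes at most $\|g_i\|^2/p^i$, which is at most $\|\Sigma(p)\|$. By the Chernoff bound and (3), this event has probability at most $e^{-Bp^i/8}\le e^{-2m}$.

Let $D'$ be the sum of $\|g_i\|^2/p^i$ over all pairs of a block and an index for which padding occurs. The blocks are independent. Within a block, the summands are nonincreasing functions of distinct multinomial counts. Negative association and Lemma 6 give

$$[D']_q\le2T(m+2)e^{-2m}\operatorname{tr}\Sigma(p)+q\|\Sigma(p)\|.$$

Since $m(m+2)e^{-2m}\le(3/e^2)^m\le2^{-m}$,

$$\frac1{\mu^2N}\cdot\frac{qm}T[D']_q\le\Big(\frac{2q}{2^m}+\frac{qm}T\Big)W.$$

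For the observed vectors, use $TB=N/(m+2)$, $1/\alpha=\mu N/3$ and Lemma 3:

$$\frac1{\mu^2N}\cdot\frac{qm}T\cdot\frac{8\bar L}B\Big[\sum_kc_k\Big]_q=\frac{8qm(m+2)\kappa}{3N}\Big[\alpha\sum_kc_k\Big]_q\le\frac{Cqm^2\kappa}N(r_0^2+W).$$

Adding the two bounds completes the proof. ∎

### B.5. Proof of Theorem 1

Condition on everything before epoch $j$, and use the notation of Section 4.2. Condition (6) implies

$$N\ge64nm^2T\ge64Kqm^2(n+\kappa),\qquad\frac q{2^m}\le\frac1K,\qquad\frac{qm}T\le\frac1K .$$

Lemmas 2–4 therefore apply, and their constants do not depend on $K$.

Lemma 3 provides a universal $C_1\ge1$ with

$$[r_N^2]_q\le\big(e^{-3}+C_1/\sqrt K\big)r_0^2+C_1W .$$

Let $W^+=V_q(p^+)/(\mu^2N)$. The indicator of the exceptional event in Lemma 2 has $L^q$ norm at most $e^{-T/(8q)}\le8/K$. On that event $W^+\le6W$. Lemmas 2 and 4 thus provide a universal $C_2$ with

$$[W^+]_q\le\frac{C_2H_q}{\mu^2N}+\frac{C_2}K(r_0^2+W).$$

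Set $C_0=8C_1$. Then choose $K\ge\max\{2,8C_0C_2\}$ large enough that $e^{-3}+C_1/\sqrt K\le1/8$. We have $\Psi_{j,q}=r_0^2+C_0W$. Since $N_{j+1}\ge N_j$, we also have $\Psi_{j+1,q}\le r_N^2+C_0W^+$. Hence

$$[\Psi_{j+1,q}]_q\le\frac18(r_0^2+C_0W)+\frac18(r_0^2+W)+\frac{C_0C_2H_q}{\mu^2N}\le\frac14\Psi_{j,q}+\frac{C\alpha H_q}\mu .$$

The bound on $R_j$ is the first claim of Lemma 3. ∎

### B.6. Proof of Corollaries 1 and 2

Taking unconditional norms in Theorem 1 gives

$$[\Psi_{j+1,q}]_q\le\frac14[\Psi_{j,q}]_q+\frac{C_3H_q}{\mu^2N_j}\tag{13}$$

for a universal $C_3$. Also, $V_q(p_0)\le2q\operatorname{tr}\Sigma(p_0)\le4qn\sigma_*^2\le N_0\sigma_*^2$, so $\Psi_{0,q}\le C_0\Delta_0$.

For a constant epoch length $N$, put $h=C_3H_q/(\mu^2N)$. Iterating (13) gives $[\Psi_{j,q}]_q\le4^{-j}C_0\Delta_0+\frac43h$. Iteration $k$ lies in epoch $j=\lfloor k/N\rfloor$, and $4^{-j}\le4e^{-k/N}=4e^{-\alpha\mu k/3}$. The bound on $R_j$ now proves Corollary 1.

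For Corollary 2, take $N=N(q)$. The number of gradients is at most $JN+2^IN\le k$. Set $N_{J+I}=2^IN$ in order to define the last Lyapunov function. Induction on $l$, using (13), gives

$$[\Psi_{J+l,q}]_q\le4^{-J}C_0\Delta_0+4h\,2^{-l},\qquad0\le l\le I .$$

The moment bound follows from $4^{-J}\le4\cdot2^{-k/N}$ and $2^IN\ge k/4$. The probability bound follows from $\mathbb P(X>e[X]_q)\le e^{-q}$. ∎

### B.7. Proof of Corollary 3

Here $N_j=64n(j+1)(j+3)2^j$. The ratio $\rho_j=N_{j+1}/N_j$ is at least $2$ and tends to $2$. For $j\ge1$ and $k_j\le k\le k_{j+1}$, it follows that $2^j\le k\le2N_j$. By (3), each $\Psi_{j,q}$ is a bounded random variable.

Fix $q$. Condition (6) holds for all large $j$. By (13), the numbers $X_j=N_j[\Psi_{j,q}]_q$ then satisfy

$$X_{j+1}\le\rho_j\Big(\frac{X_j}4+\frac{C_3H_q}{\mu^2}\Big).$$

Since $\rho_j/4\to1/2$, we get $\limsup_jX_j\le CH_q/\mu^2$. The bound on $R_j$ gives the first claim.

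For the second claim, let $q_j=3\log j$. Condition (6) holds with $q=q_j$ for all large $j$. By Theorem 1 and the conditional Markov inequality, each of the inequalities

$$\Psi_{j+1,q_j}\le\frac32\Big(\frac14\Psi_{j,q_j}+\frac{C_3H_{q_j}}{\mu^2N_j}\Big),\qquad R_j\le\frac32C\,\Psi_{j,q_j}$$

fails with probability at most $(2/3)^{q_j}\le j^{-6/5}$. By the Borel–Cantelli lemma, almost surely both hold for all large $j$.

The ratio $\Psi_{j,q}/q$ is nonincreasing in $q$. Hence $X_j'=N_j\Psi_{j,q_j}/q_j$ eventually satisfies

$$X'_{j+1}\le\frac{3\rho_j}2\Big(\frac{X_j'}4+\frac{C_3}{\mu^2}\Big(\frac{\sigma_*^2}{q_j}+\omega_*^2\Big)\Big).$$

Since $3\rho_j/8\to3/4$ and $q_j\to\infty$, we obtain $\limsup_jX_j'\le C\omega_*^2/\mu^2$. For $k$ in a late epoch $j$, we have $k\|x_k-x^*\|^2\le2N_jR_j\le Cq_jX_j'$ and $q_j\le(3+o(1))\log\log k$. ∎

### B.8. Proof of Theorem 2

Both parts follow from one recursion for even moments. Below, $\mathbb E_k$ conditions on everything up to and including the choice of $p_k$, and $0^0=1$.

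**Lemma 7.** *Let $\beta>0$, let $q\ge1$ be an integer, and let $0\le\alpha_k\le1/(4\mu)$ be deterministic. Let $(Y_k)$ be a real adapted process with $Y_0^2\ge\beta/(5\mu^2)$. Suppose that*

$$\mathbb E_kY_{k+1}^{2\ell}\ge(1-3\ell\alpha_k\mu)\,Y_k^{2\ell}+\ell^2\alpha_k^2\beta\,Y_k^{2\ell-2}\tag{14}$$

*for all $k$ and all integers $1\le\ell\le q$ with $\ell\alpha_k\mu\le1/4$. Then*

$$[Y_k^2]_q\ge\frac{q\beta}{14\mu^2(k+4q^3)}.$$

*Proof.* Put $t_k=k+4q^3$ and $\gamma_k=\beta/(5\mu^2t_k)$. We show by induction on $k$ that

$$\mathbb EY_k^{2\ell}\ge\ell!\,\gamma_k^\ell\qquad\text{for }0\le\ell\le q .$$

This suffices, because $(q!)^{1/q}\ge q/e$ and $5e\le14$. By Jensen's inequality, the statement at time $k$ holds whenever $\mathbb EY_k^2\ge q\gamma_k$. In particular it holds for $k=0$.

If $q\alpha_k\mu>1/4$, then (14) with $\ell=1$ gives

$$\mathbb EY_{k+1}^2\ge\alpha_k^2\beta\ge\frac\beta{16q^2\mu^2}\ge q\gamma_{k+1},$$

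so the statement holds at time $k+1$.

Otherwise, (14) applies to every $1\le\ell\le q$ and has nonnegative coefficients. For every real $\alpha$,

$$3\alpha\mu-\frac{\alpha^2\beta}{\gamma_k}\le\frac{9\mu^2\gamma_k}{4\beta}\le\frac1{2t_k}.$$

The induction hypothesis and $\ell\le t_k$ therefore give

$$\mathbb EY_{k+1}^{2\ell}\ge\ell!\,\gamma_k^\ell\Big(1-3\ell\alpha_k\mu+\frac{\ell\alpha_k^2\beta}{\gamma_k}\Big)\ge\ell!\,\gamma_k^\ell\Big(1-\frac\ell{2t_k}\Big)\ge\frac{\ell!\,\gamma_k^\ell}{1+\ell/t_k}\ge\ell!\,\gamma_{k+1}^\ell .\qquad∎$$

**Part (i).** Here $x^*=0$, and we may assume $\sigma_*>0$. Let $u$ attain the maximum defining $\omega_*$, and take $x_0=\sigma_*u/\mu$. The estimator $\hat g=\nabla f_{i_k}(x_k)/(np_k^{i_k})$ has conditional mean $\mu x_k$. The argument rests on the fact that its first absolute moments do not depend on $p_k$:

$$\mathbb E_k\|\hat g\|=\sum_i\Big\|g_i+\frac{\mu x_k}n\Big\|\ge\sigma_*-\mu\|x_k\|,$$

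$$\mathbb E_k|\langle\hat g,u\rangle|=\sum_i\Big|\Big\langle g_i+\frac{\mu x_k}n,u\Big\rangle\Big|\ge\omega_*-\mu|\langle x_k,u\rangle| .$$

The first bound implies $\mathbb E_k\|\hat g\|^2\ge\sigma_*^2/2-\mu^2\|x_k\|^2$. Therefore

$$\mathbb E_k\|x_{k+1}\|^2=(1-2\alpha_k\mu)\|x_k\|^2+\alpha_k^2\,\mathbb E_k\|\hat g\|^2\ge(1-3\alpha_k\mu)\|x_k\|^2+\frac{\alpha_k^2\sigma_*^2}2 .$$

Lemma 7, applied to $\|x_k\|$ with exponent $1$ and $\beta=\sigma_*^2/2$, gives

$$\big[\|x_k\|^2\big]_q\ge\mathbb E\|x_k\|^2\ge\frac{\sigma_*^2}{28\mu^2(k+4q^3)}.\tag{15}$$

Now let $Y_k=\langle x_k,u\rangle$, $\nu=\langle\hat g,u\rangle-\mu Y_k$ and $\tau=\mathbb E_k|\nu|$. The second bound gives $\tau\ge\omega_*-2\mu|Y_k|$, and so $\tau^2\ge\omega_*^2/2-4\mu^2Y_k^2$.

Let $\ell\alpha_k\mu\le1/4$. Put $b=(1-\alpha_k\mu)Y_k$ and $\phi(y)=(b-\alpha_ky)^{2\ell}$, so that $Y_{k+1}^{2\ell}=\phi(\nu)$. Since $\nu$ is centered, its positive and negative parts $\nu_+$ and $\nu_-$ both have conditional mean $\tau/2$. Moreover, $\phi(\nu)=\phi(\nu_+)+\phi(-\nu_-)-\phi(0)$. Jensen's inequality and the binomial formula give

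$$\mathbb E_kY_{k+1}^{2\ell}\ge\phi(\tau/2)+\phi(-\tau/2)-\phi(0)\ge b^{2\ell}+\frac12\binom{2\ell}2b^{2\ell-2}\alpha_k^2\tau^2 .$$

We have $\binom{2\ell}2\ge\ell^2$ and $(1-\alpha_k\mu)^{2\ell-2}\ge(1-\alpha_k\mu)^{2\ell}\ge1-2\ell\alpha_k\mu\ge1/2$. Thus

$$\mathbb E_kY_{k+1}^{2\ell}\ge\big(1-2\ell\alpha_k\mu-\ell^2\alpha_k^2\mu^2\big)Y_k^{2\ell}+\ell^2\alpha_k^2\,\frac{\omega_*^2}8\,Y_k^{2\ell-2}.$$

This implies (14) with $\beta=\omega_*^2/8$. Lemma 7 gives

$$\big[\|x_k\|^2\big]_q\ge[Y_k^2]_q\ge\frac{q\,\omega_*^2}{112\mu^2(k+4q^3)}.\tag{16}$$

Adding $28$ times (15) to $112$ times (16) proves part (i).

**Part (ii).** Here $F(x)=\frac\mu2\|x\|^2$ and $x^*=0$. Half of the components are linear with unit gradient, and the other half have zero gradient at $x^*$. Hence $\sigma_*=1/2$, and

$$\omega_*=\frac2n\max_{\|u\|=1}\Big(s|u_0|+\sum_{l=1}^{s^2}|u_l|\Big)=\frac{2\sqrt2\,s}n=\frac1{\sqrt2\,(s+1)} .$$

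In particular $H_q\le1$ for $q=s^2$.

Let $Y_k=\langle x_k,e_0\rangle$, and let $\rho\in(0,2/n]$ be the common probability of the linear components at iteration $k$. Let $E$ be the event that one of the $2s$ components $\pm\langle e_0,x\rangle$ is drawn. Given $E$, we have $Y_{k+1}=Y_k\pm\alpha_k/(n\rho)$, and the two signs are equally likely.

Define $\tilde Y=Y_k$ on $E$, and $\tilde Y=Y_{k+1}$ otherwise. Then $\mathbb E_k\tilde Y=\mathbb E_kY_{k+1}=(1-\alpha_k\mu)Y_k$. The binomial formula and Jensen's inequality give

$$\mathbb E_kY_{k+1}^{2\ell}\ge\mathbb E_k\tilde Y^{2\ell}+2s\rho\binom{2\ell}2\frac{\alpha_k^2}{n^2\rho^2}Y_k^{2\ell-2}\ge(1-2\ell\alpha_k\mu)Y_k^{2\ell}+\ell^2\alpha_k^2\,\frac sn\,Y_k^{2\ell-2}.$$

Thus (14) holds with $\beta=s/n\ge1/(8s)$, and $Y_0^2=1/\mu^2\ge\beta/(5\mu^2)$. Lemma 7 yields

$$\big[\|x_k\|^2\big]_q\ge\frac{s}{112\mu^2(k+4q^3)}\ge\frac{\sqrt q\,H_q}{112\mu^2(k+4q^3)}.\qquad∎$$
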